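\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\def\Re{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bS{\mathbb{S}}
\def\bB{\mathbb{B}}
\def\E{{\sf E}}
\def\sP{{\sf P}}
\def\tE{\tilde{\sf E}}
\def\tP{\tilde{\sf P}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\clZ{{\cal Z}}
\def\clL{{\cal L}}
\def\clM{{\cal M}}
\def\var{\operatorname{var}}
\def\osc{\operatorname{osc}}
\def\ones{{\sf 1}}
\def\tp{{\sf T}}
\def\sm{{\sf m}}

\title{\LARGE\bf The Poincar\'e Constant of a Filter with One Sensor per State:\\
A Detection Bound and an Exact Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poincar\'e constant of a hidden Markov model is the rate at which the
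nonlinear filter forgets its prior in $\chi^2$-divergence. Its value is
studied here for finite Markov chains observed in white noise, with one sensor
per state. For every such chain, the mean total variation error of the filter
is at most the squared Bhattacharyya coefficient between the observations and
pure noise. For finite-range random walks on discrete tori, the resulting rate
is shown to be exact in the limit of large tori and long horizons. For the
one-way cycle with jump rate $\lambda$ and signal-to-noise ratio $\kappa$, the
best long-horizon constant valid for all cycle lengths is
$\kappa/4+\lambda-\kappa\theta$, where
$\Gamma(\theta+\frac12)^2/\Gamma(\theta)^2=\lambda/\kappa$. The invariant law
of the cyclic filter is also found in closed form, for any number of states
and arbitrary positive rates.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Poincar\'e inequality is most useful when its constant is known. Consider
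the Markov chain on a cycle of $d$ states that jumps from $x$ to $x+1$ at rate
$\lambda$. Fourier analysis of its semigroup gives, under the uniform measure,
\[
\var(P_tf)\le e^{-ct}\var(f),\qquad c=2\lambda\big(1-\cos\tfrac{2\pi}{d}\big)
\]
and this constant is sharp. The chain therefore needs a time of order $d^2$ to
forget where it started.

Kim, Joshi and Mehta~\cite{KJM} (see also~\cite{KM}) used a backward map to
define a Poincar\'e constant for the nonlinear filter. They showed that, on a
finite state-space, its positivity is equivalent to detectability. Their
argument is by contradiction and does not give the size of the constant. In
the recent discrete-time theory~\cite{Mehta}, the constant at a fixed horizon
is obtained from an eigenvalue problem, one model at a time.

Now place a sensor with signal-to-noise ratio (SNR) $\kappa$ at each state of
the cycle. It will be shown that the long-run forgetting rate of the filter
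stays bounded away from zero as $d$ grows. The best rate that holds for all
$d$ is
\begin{equation}\label{eq:main}
c_*=\frac{\kappa}{4}+\lambda-\kappa\theta,\qquad\text{where}\quad
\frac{\Gamma(\theta+\frac12)^2}{\Gamma(\theta)^2}=\frac{\lambda}{\kappa}
\end{equation}
and $\Gamma$ is Euler's function. The formula comes from a general relation
between two problems: forgetting where a target started, and deciding whether
a target is present at all.

\subsection{Aims and contributions}

Three questions are addressed for models with one sensor per state:
\begin{enumerate}
\item[\textbf{Q1.}] What bounds the Poincar\'e constant from below when no
mixing condition is imposed on the signal?
\item[\textbf{Q2.}] Is there a natural class of signals for which this bound
is the true value?
\item[\textbf{Q3.}] Can the value be computed in closed form?
\end{enumerate}
Thm.~\ref{thm:bound} answers Q1 for every finite Markov chain, through an
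inequality with no dimensional constant. Thm.~\ref{thm:walk} answers Q2 for
finite-range random walks on large tori of any dimension.
Thm.~\ref{thm:cycle} answers Q3 by proving~\eqref{eq:main}.
Thm.~\ref{thm:law} complements it with the invariant law of the cyclic filter.
Explicit formulae for the stability exponent and the invariant law of an
ergodic Wonham filter appear to have been available only for two
states~\cite{AZ,Chig,Wonham}.

\subsection{Outline}

Sec.~\ref{sec:prelim} fixes the model and recalls the Poincar\'e constant. The
detection bound is stated in Sec.~\ref{sec:bound}. Random walks are treated in
Sec.~\ref{sec:walk} and the cycle in Sec.~\ref{sec:cycle}, with numerical
values in Sec.~\ref{sec:num}. All proofs are collected in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Hidden Markov model}

The signal $X$ is a Markov chain with rate matrix $A$ on a set $\bS$ of
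$d\ge2$ states. The observations are
\[
Z_t=\int_0^t h(X_s)\ud s+W_t
\]
where $h:\bS\to\Re^m$ and $W$ is a Brownian motion (B.M.) independent of $X$.
The matrix with rows $h(x)^\tp$ is denoted $H$, and the hidden Markov model
(HMM) is denoted $(A,H)$. Under $\sP^\nu$ the prior is $\nu$. The filter is
$\pi_T^\nu=\sP^\nu(X_T\in\cdot\mid\clZ_T)$, where
$\clZ_T=\sigma(Z_t:t\le T)$. A superscript $x$ refers to the prior $\delta_x$.

\begin{definition}
The \emph{sensor array} with SNR $\kappa>0$ is the model with $m=d$ and
$H=\sqrt\kappa\,I$. That is,
\[
\ud Z_t^x=\sqrt\kappa\,1_{[X_t=x]}\ud t+\ud W_t^x,\qquad x\in\bS
\]
\end{definition}

\newP{Notation} For a path $\omega$ with finitely many jumps, put
\[
D_{s,t}(\omega):=\exp\Big(\int_s^t h(\omega_v)^\tp\ud Z_v
-\tfrac12\int_s^t|h(\omega_v)|^2\ud v\Big)
\]
The first integral is a finite sum of increments of $Z$. The symbol
$\bE_{s,x}$ denotes integration over a path $\omega$ of the chain started from
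$x$ at time $s$, with $Z$ held fixed. The path law with prior $\nu$ is
$\bP_\nu$. The solution matrix of the Zakai equation is
\[
\Phi_{s,t}(x,y):=\bE_{s,x}\big[D_{s,t};\ \omega_t=y\big]
\]
and it satisfies $\Phi_{s,t}\Phi_{t,v}=\Phi_{s,v}$.

Let $\tP$ be the law under which $Z$ is a B.M., so that the sensors report
only noise. By the Girsanov and Bayes formulae,
\begin{align*}
\Lambda_T^\nu&:=\frac{\ud\sP^\nu}{\ud\tP}\Big|_{\clZ_T}=\nu^\tp\Phi_{0,T}\ones\\
p(x,y)&:=\sP^\nu(X_0=x,X_T=y\mid\clZ_T)=\frac{\nu(x)\Phi_{0,T}(x,y)}{\Lambda_T^\nu}
\end{align*}
Let $p_0$ and $p_1$ be the marginals of $p$, and set
\[
\Delta_T:=\tfrac12\sum_{x,y}|p(x,y)-p_0(x)p_1(y)|
\]
With total variation taken as half the $\ell^1$ norm,
\[
\E^\nu(\Delta_T)=\sum_x\nu(x)\,\E^x\|\pi_T^x-\pi_T^\nu\|_{\rm TV}
\]

\subsection{Backward map and Poincar\'e constant}

Suppose $\nu_{\min}:=\min_x\nu(x)>0$. Let $F$ be a $\clZ_T$-measurable
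function on $\bS$ with $\pi_T^\nu(F)=0$ and $0<\E^\nu(F(X_T)^2)<\infty$. The
backward map sends $F$ to $Y_0(x):=\E^\nu(F(X_T)\mid X_0=x)$.

\begin{definition}
The \emph{Poincar\'e constant} $c_T^\nu$ at horizon $T$ is given by
\[
e^{-Tc_T^\nu}:=\sup_F\ \frac{\var^\nu(Y_0(X_0))}{\E^\nu(F(X_T)^2)}
\]
\end{definition}

\medskip

This agrees with the definition in~\cite{KJM}, where the energy of $F$ is the
denominator minus the numerator. The next lemma identifies $c_T^\nu$ as the
worst-case rate in $\chi^2$-divergence and relates it to $\Delta_T$.

\begin{lemma}\label{lem:basic}
For every finite HMM and $\nu_{\min}>0$,
\begin{gather}
e^{-Tc_T^\nu}\le\sup_{\mu\ge\nu/2,\ \mu\ne\nu}
\frac{\E^\mu\big(\chi^2(\pi_T^\mu\mid\pi_T^\nu)\big)}{\chi^2(\mu\mid\nu)}
\le2e^{-Tc_T^\nu}\label{eq:chi}\\
\frac4d\,\E^\nu(\Delta_T^2)\le e^{-Tc_T^\nu}\le
\frac{\E^\nu(\Delta_T)}{\nu_{\min}}\label{eq:sandwich}
\end{gather}
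\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Variance decay from detection}\label{sec:bound}

For the sensor array, consider the test of ``target present'' ($\sP^\nu$)
against ``noise only'' ($\tP$). Its Bhattacharyya coefficient is
\[
B_T^\nu(\kappa):=\tE\sqrt{\Lambda_T^\nu},\qquad
\text{computed for }(A,\sqrt\kappa\,I)
\]

\begin{theorem}[\textbf{Answer to Q1}]\label{thm:bound}
Let $A$ be any rate matrix. Suppose that $H=\sqrt\kappa\,I$ or, more
generally, that
\begin{equation}\label{eq:gram}
|H^\tp v|^2\ge\kappa|v|^2\quad\text{for all }v\in\Re^d\text{ with }\ones^\tp v=0
\end{equation}
Then, for every prior $\nu$ and every $T>0$,
\[
\sum_x\nu(x)\,\E^x\|\pi_T^x-\pi_T^\nu\|_{\rm TV}\le B_T^\nu(\kappa)^2
\]
In particular, $e^{-Tc_T^\nu}\le B_T^\nu(\kappa)^2/\nu_{\min}$ when
$\nu_{\min}>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

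\medskip

The square has a simple interpretation. The filter remembers $X_0$ only if the
data support two trajectories that never meet. Such trajectories never use the
same sensor at the same time, and each of them costs one factor $B_T^\nu$.

\begin{remark}[Comparison with the literature]
The classical explicit rates for the Wonham filter are
$2\min_{x\ne y}\sqrt{A(x,y)A(y,x)}$ and $\sum_x\bar\mu(x)\min_{y\ne x}A(x,y)$,
where $\bar\mu$ is the invariant measure; see~\cite{BCL}. Both vanish on a
cycle with $d\ge3$. The four-state cycle is also the counterexample to the
conditional Poincar\'e inequality given in~\cite{KMM}. The bounds
of~\cite{AZ} that use $h$ are asymptotic in small noise. Thm.~\ref{thm:bound}
holds for every generator and every SNR. The price is
condition~\eqref{eq:gram}, which requires at least $d-1$ observation channels.

The proof uses the path exchange of Karlin and McGregor~\cite{KMcG} and
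Kahane's Gaussian comparison inequality~\cite{Kahane}. The latter plays the
role that the van den Berg--Kesten inequality~\cite{BK} plays for disjoint
paths in percolation.
\end{remark}

\section{The Poincar\'e constant for random walks}\label{sec:walk}

\newP{Assumption 1} Fix $k\ge1$ and finitely supported jump rates
$q:\bZ^k\setminus\{0\}\to[0,\infty)$ with total rate
$\lambda=\sum_\xi q(\xi)>0$.
\begin{enumerate}
\item The state-space is $\bS=(\bZ/n\bZ)^k$, so $d=n^k$.
\item The signal jumps from $x$ to $x+\xi$ at rate $q(\xi)$.
\item The observations are those of the sensor array with SNR $\kappa$, and
$\nu$ is uniform.
\end{enumerate}

The limiting rate is defined on the infinite lattice. Attach independent
B.M.s $Z^x$ to the sites of $\bZ^k$. For the walk on $\bZ^k$, put
\[
\Psi_t(y):=\bE_{0,0}\big[D_{0,t};\ \omega_t=y\big],\qquad
g(t,y):=\tE\sqrt{\Psi_t(y)}
\]
and let $B_t:=\tE\sqrt{\sum_y\Psi_t(y)}$.

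\begin{lemma}\label{lem:rate}
The \emph{detection exponent}
\[
c_*:=-\lim_{t\to\infty}\frac2t\log B_t
\]
exists in $[0,\infty)$. There is $C=C(k,q,\kappa)$ such that, for $t\ge1$,
\begin{equation}\label{eq:rate}
\frac{e^{-c_*t/2}}{Ct^k}\le\max_y g(t,y)\le B_t\le Ct^ke^{-c_*t/2}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\medskip

\begin{theorem}[\textbf{Answer to Q2}]\label{thm:walk}
Under Assumption 1, there are constants $C$ and $n_0$, depending only on
$(k,q,\kappa)$, such that for all $T\ge2$,
\begin{align}
c_T^\nu&\ge c_*-C\,\frac{\log(nT)}{T},&&n\ge2\label{eq:lower}\\
c_T^\nu&\le c_*+C\,\frac{(\log n)^2}{\min(n,T)},&&n\ge n_0\label{eq:upper}
\end{align}
Consequently, $c_T^\nu\to c_*$ whenever $n\to\infty$ and
$T/(\log n)^2\to\infty$. Moreover,
\[
\inf_{n\ge2}\ \liminf_{T\to\infty}c_T^\nu
=\lim_{n\to\infty}\ \limsup_{T\to\infty}c_T^\nu=c_*
\]
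\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate} for~\eqref{eq:lower} and
Appendix~\ref{app:upper} for~\eqref{eq:upper}. The other assertions follow
from these two bounds.
\end{proof}

\medskip

To prove~\eqref{eq:upper}, an event is constructed on which the data support
two distant trajectories up to time $T$. The remaining memory is measured by a
$2\times2$ minor of $\Phi_{0,T}$, as in~\cite{AZ}. This minor is a signed sum.
The main work is to exclude cancellation when $T$ is much longer than the
mixing time of the signal.

\begin{remark}[Relation to directed polymers]
$\Psi_t$ is the partition function of a directed polymer. The relation between
polymers and the tracking of a random walk is explored in~\cite{KL}.
Fractional moments such as $B_t$ are a standard tool in polymer theory, and
the proof of Lemma~\ref{lem:rate} follows ideas from~\cite{CV}.

The exponent can vanish. For the simple random walk with $k\ge3$, the time
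that two independent walks spend together has an exponential tail. For small
$\kappa$, the variable $U_t=\sum_y\Psi_t(y)$ is then bounded in $L^2$.
H\"older's inequality gives $B_t\ge(\tE U_t^2)^{-1/2}$, so $c_*=0$. By
Thm.~\ref{thm:walk}, no positive rate holds uniformly in $n$, although each of
these models is ergodic and observable.
\end{remark}

\section{Exact formulae for the cyclic chain}\label{sec:cycle}

\begin{theorem}[\textbf{Answer to Q3}]\label{thm:cycle}
In Assumption 1, let $k=1$ and let the only jump be $x\mapsto x+1$, at rate
$\lambda$. Then the second equation in~\eqref{eq:main} has a unique solution
$\theta>0$, and the constant of Thm.~\ref{thm:walk} is
\[
c_*=\frac\kappa4+\lambda-\kappa\theta>0
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cycle}. The proof uses Janjigian's
formula~\cite{Jan} for the moments of the O'Connell--Yor polymer~\cite{OY}.
\end{proof}

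\medskip

At a fixed $d$, the number $c_*$ is a lower bound for the long-horizon
constant, with error $O((\log d)^2/d)$. The stationary behavior of the filter
can be found exactly at every $d$, even when the rates are unequal.

\begin{theorem}\label{thm:law}
Let $\bS=\bZ/d\bZ$ with $d\ge2$, and let the only jumps be $i\mapsto i+1$, at
rates $\lambda_i>0$. Suppose the signal is observed by the sensor array with
SNR $\kappa$. Then the Markov process $\{\pi_t\}$ has a unique invariant
probability law. Its Lebesgue density on the simplex is proportional to
\[
\Big(\sum_{i}\frac{1}{\lambda_i\lambda_{i+1}\pi_i}\Big)
\prod_{i}\pi_i^{(\lambda_{i+1}-\lambda_i)/\kappa-1}
\exp\Big(-\frac{\lambda_i\,\pi_i}{\kappa\,\pi_{i+1}}\Big)
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

\begin{remark}
For $d=2$ this is the classical density, which goes back to
Wonham~\cite{Wonham}. The product alone is the known stationary law of the
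periodic O'Connell--Yor polymer~\cite{OY,CGS}, which corresponds to a filter
driven by pure noise. The sum in front accounts for the presence of the
signal.
\end{remark}

\section{Numerical example}\label{sec:num}

Table~\ref{tab} lists some values of~\eqref{eq:main}. Take, for instance,
$\kappa=1$, $\lambda=\pi/4$ and $d=1000$. The Poincar\'e constant of the
signal is about $3.1\times10^{-5}$. The long-horizon constant of the filter is
at least $(\pi-3)/4\approx3.5\times10^{-2}$.

\begin{table}[h]
\caption{Values of $c_*$ for the cyclic chain}\label{tab}
\centering
\begin{tabular}{c|c||c}
\hline
$\theta$ & $\lambda/\kappa$ & $c_*/\kappa$\\
\hline
$1/2$ & $1/\pi$ & $1/\pi-1/4\approx0.0683$\\
$1$ & $\pi/4$ & $(\pi-3)/4\approx0.0354$\\
$3/2$ & $4/\pi$ & $4/\pi-5/4\approx0.0232$\\
$2$ & $9\pi/16$ & $9\pi/16-7/4\approx0.0171$\\
\hline
\end{tabular}
\end{table}

The ratio $\Gamma(\theta+\frac12)^2/\Gamma(\theta)^2$ equals
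$\theta-\frac14+\frac1{32\theta}+O(\theta^{-2})$ for large $\theta$, and
$\pi\theta^2+O(\theta^3)$ for small $\theta$. For fixed $\lambda$ it follows
that
\begin{align*}
c_*&=\frac{\kappa^2}{32\lambda}+O(\kappa^3),&&\kappa\to0\\
c_*&=\frac\kappa4-\sqrt{\frac{\lambda\kappa}{\pi}}+O(1),&&\kappa\to\infty
\end{align*}
In both regimes a faster signal lowers $c_*$, although it raises the
Poincar\'e constant of the signal itself.

\appendix

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

For $f:\bS\to\Re$, let
\[
\hat f:=\E^\nu(f(X_0)\mid\clZ_T,X_T),\qquad\bar f:=\E^\nu(f(X_0)\mid\clZ_T)
\]
and $\clM(f):=\E^\nu|\hat f-\bar f|^2$. Since
$\nu(fY_0)=\E^\nu(F(X_T)(\hat f-\bar f))$, the adjoint of the backward map is
$f\mapsto\hat f-\bar f$. It annihilates constants, so
\begin{equation}\label{eq:dual}
e^{-Tc_T^\nu}=\sup_{f\text{ nonconstant}}\ \frac{\clM(f)}{\var^\nu(f(X_0))}
\end{equation}

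Take $f=\ud\mu/\ud\nu$. Then $\bar f$ is the density of $\sP^\mu$ with respect
to $\sP^\nu$ on $\clZ_T$, and
$(\ud\pi_T^\mu/\ud\pi_T^\nu)(X_T)=\hat f/\bar f$. Therefore
\[
\E^\mu\big(\chi^2(\pi_T^\mu\mid\pi_T^\nu)\big)
=\E^\nu\big(|\hat f-\bar f|^2/\bar f\big)
\]
The upper bound in~\eqref{eq:chi} follows from $\bar f\ge\frac12$. For the
lower bound, take $f=1+\epsilon f_0$ with $f_0$ a centered maximizer
in~\eqref{eq:dual}, and let $\epsilon\to0$.

The conditional variance of $\hat f$ given $\clZ_T$ equals its conditional
covariance with $f(X_0)$. Centering both variables at the midpoint of the
range of $f$ bounds this covariance by $\frac12(\osc f)^2\Delta_T$. Also
$\var^\nu(f(X_0))\ge\frac12\nu_{\min}(\osc f)^2$. This proves the upper bound
in~\eqref{eq:sandwich}.

Finally, by Cauchy-Schwarz,
\[
\sum_x\clM(1_x)=\E^\nu\sum_{x,y}\frac{(p(x,y)-p_0(x)p_1(y))^2}{p_1(y)}
\ge\frac4d\,\E^\nu(\Delta_T^2)
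\]
Since $\sum_x\var^\nu(1_x(X_0))\le1$, the lower bound follows
from~\eqref{eq:dual}.

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{lemma}[Kahane~\cite{Kahane}]\label{lem:kahane}
Let $G$ and $G'$ be jointly measurable centered Gaussian fields with bounded
variances, indexed by a finite measure space $(I,\varrho)$. If
$\E(G_iG_j)\ge\E(G'_iG'_j)$ for all $i,j\in I$, then
\[
\E\Big(\int e^{G_i-\frac12\E G_i^2}\ud\varrho\Big)^{1/2}\le
\E\Big(\int e^{G'_i-\frac12\E (G_i')^2}\ud\varrho\Big)^{1/2}
\]
\end{lemma}

\medskip

For finite $I$ this is Kahane's convexity inequality for the function
$-\sqrt{\cdot}$. For general $I$, apply the finite case to independent samples
from the normalized measure $\varrho$. The sample averages converge in $L^2$,
and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ allows passage to the limit.

\newP{Step 1. Reduction of the observation function} Two observation functions
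with the same distances $|h(x)-h(y)|$ are related by an isometry of their
affine hulls. A translation adds a known drift to $Z$, and the components of
$Z$ orthogonal to the hull carry no information. Hence the law of $p$ depends
on $h$ only through these distances.

By~\eqref{eq:gram}, there is a matrix $H_2$ such that
$|H^\tp v|^2=\kappa|v|^2+|H_2^\tp v|^2$ whenever $\ones^\tp v=0$. We may
therefore take $H=[\sqrt\kappa\,I,\ H_2]$. Split $Z=(Z_{(1)},Z_{(2)})$ and
$D_{0,T}=D_{(1)}D_{(2)}$ accordingly, and write
$\Lambda=\Lambda(Z_{(1)},Z_{(2)})$ for $\Lambda_T^\nu$.

\newP{Step 2. Exchange of paths} Let $N$ be the set of pairs
$(\omega,\omega')$ such that $\omega_t\ne\omega'_t$ for all $t\in[0,T]$.
Define
\[
Q:=\int_N D_{0,T}(\omega)D_{0,T}(\omega')\ud(\bP_\nu\otimes\bP_\nu)
\ \le\ \Lambda^2
\]
On $N^c$, exchange the two paths after their first meeting. This preserves
$\bP_\nu\otimes\bP_\nu$ by the strong Markov property. It also preserves the
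product of the two weights.

Now sample $\omega$ and $\omega'$ independently from the posterior path law.
The pairs $(\omega_0,\omega_T)$ and $(\omega_0,\omega'_T)$ have laws $p$ and
$p_0\otimes p_1$. By the exchange, the contributions of $N^c$ to these two
laws coincide. Thus $\Delta_T\le Q/\Lambda^2$, and
\[
\E^\nu(\Delta_T)=\tE(\Lambda\Delta_T)\le\tE(Q/\Lambda)\le\tE\sqrt Q
\]

\newP{Step 3. Decoupling} Work under $\tP$. The field
\[
\zeta(\omega):=\sqrt\kappa\sum_x\int_0^T1_{[\omega_t=x]}\ud Z^x_{(1),t}
\]
has covariance $\kappa\,\mathrm{Leb}\{t\le T:\omega_t=\tilde\omega_t\}\ge0$.
Define $\zeta'$ in the same way from an independent copy $Z'_{(1)}$. On $N$,
set
\[
G=\zeta(\omega)+\zeta(\omega'),\qquad G'=\zeta(\omega)+\zeta'(\omega')
\]
Both fields have variance $2\kappa T$, because $\omega$ and $\omega'$ never
meet. The covariance of $G$ exceeds that of $G'$ by two nonnegative terms.

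Condition on $Z_{(2)}$ and apply Lemma~\ref{lem:kahane} with
$\ud\varrho=D_{(2)}(\omega)D_{(2)}(\omega')\ud(\bP_\nu\otimes\bP_\nu)$ on $N$.
Then enlarge $N$ to the set of all pairs. This gives
\[
\tE\sqrt Q\le\tE\sqrt{\Lambda(Z_{(1)},Z_{(2)})\,\Lambda(Z'_{(1)},Z_{(2)})}
\]
The integral of $\Lambda$ over $Z_{(2)}$ is the likelihood ratio of the sensor
array. Cauchy-Schwarz in $Z_{(2)}$, followed by the independence of $Z_{(1)}$
and $Z'_{(1)}$, bounds the right-hand side by $B_T^\nu(\kappa)^2$. The
statement about $c_T^\nu$ follows from~\eqref{eq:sandwich}.

\subsection{Proofs of Lemma~\ref{lem:rate} and of the bound~\eqref{eq:lower}}
\label{app:rate}

Distances are in the sup norm, and $r_0$ is the largest jump length. Put
$g^*(t)=\max_yg(t,y)$ and $\Sigma(t)=\sum_yg(t,y)$, so that
$g^*(t)\le B_t\le\Sigma(t)$. Decompose a path according to its position at
time $t$. Independence of the increments of $Z$, translation invariance, and
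subadditivity of the square root give
\[
g(t+s,y+y')\ge g(t,y)g(s,y'),\qquad\Sigma(t+s)\le\Sigma(t)\Sigma(s)
\]
The constant path shows that $g^*(t)\ge e^{-(\lambda/2+\kappa/8)t}$. By
Jensen's inequality and the Poisson tail bound,
\[
g(t,y)^2\le\bP_{\delta_0}(\omega_t=y)\le\min\big(1,e^{2\lambda t-|y|/r_0}\big)
\]
For $C'$ large and $t\ge1$, the sites with $|y|>C't$ therefore contribute at
most $g^*(t)$ to $\Sigma(t)$. Hence $\Sigma(t)\le Ct^kg^*(t)$.

By Fekete's lemma, $t^{-1}\log g^*(t)$ converges to its supremum and
$t^{-1}\log\Sigma(t)$ converges to its infimum. The two limits coincide, and
we call the common value $-c_*/2$. Then $g^*(t)\le e^{-c_*t/2}\le\Sigma(t)$,
which proves Lemma~\ref{lem:rate}.

To prove~\eqref{eq:lower}, project the walk on $\bZ^k$ to the torus. This
leaves the variance of $\zeta(\omega)$ unchanged and can only increase
covariances. By Lemma~\ref{lem:kahane}, $\tE\sqrt{\Lambda_T^x}\le B_T$ for
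every $x\in\bS$. Subadditivity of the square root gives
$B_T^\nu(\kappa)\le\sqrt d\,B_T$. Now Thm.~\ref{thm:bound}
and~\eqref{eq:rate} yield
\[
e^{-Tc_T^\nu}\le C^2d^2T^{2k}e^{-c_*T}
\]
which is~\eqref{eq:lower}.

\subsection{Proof of the bound~\eqref{eq:upper}}\label{app:upper}

Throughout, $n$ is large in terms of $(k,q,\kappa)$ only. Let $r=n/10$, and
let $\bB(x,s)$ denote the ball of radius $s$ around $x$. Call a path
\emph{long} if it has more than $r/r_0$ jumps, and \emph{short} otherwise. A
short path stays within distance $r$ of each of its points.

Fix $\epsilon\in(0,1]$, independent of $n$, with two properties. First,
$\epsilon c_*\le1/10$. Second, a path of duration at most $\epsilon n$ is long
with probability at most $e^{-4n}$. This is possible by the Poisson tail
bound. Put
\begin{gather*}
K=\lceil T/(\epsilon n)\rceil,\qquad\tau=T/K-1\in[1,\epsilon n]\\
\beta=e^{-c_*\tau/2}\ge e^{-n/20},\qquad R=n^{6k+7},\qquad e^u=R^{14}
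\end{gather*}
Divide $[0,T]$ into $K$ periods. Each period consists of a \emph{travel
interval} of length $\tau$, followed by a \emph{pinning interval} of length
$1$. For a function, $\|\cdot\|$ is the $\ell^1$ norm. For a kernel, it is the
largest $\ell^1$ norm of a row.

\newP{Step 1. Choice of a level} Let $y$ maximize $g(\tau,\cdot)$. Let $U$ be
the contribution of short paths to $\Psi_\tau(y)$, and put $\eta=\tE\sqrt U$.
By~\eqref{eq:rate},
\[
1\ge\eta\ge g(\tau,y)-e^{-2n}\ge n^{-k-1}\beta
\]
In particular $|y|\le r$. Write $\eta=\int_0^\infty\tP(\sqrt U\ge s)\ud s$.
Since $\tE U\le1$, each of the ranges $s<\eta/4$ and $s>4/\eta$ contributes at
most $\eta/4$. On the remaining range,
$\int\ud s/s=\log(16/\eta^2)<n/2$. So some $s$ satisfies
$s\,\tP(\sqrt U\ge s)\ge\eta/n$. With $\ell:=s^2$ and $\alpha:=\tP(U\ge\ell)$,
\begin{equation}\label{eq:level}
\ell\alpha^2\ge n^{-2k-4}\beta^2\ge e^{-n}
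\end{equation}

On the torus, set $a_j=jy$ and $b_j=a_j+\lfloor n/2\rfloor e_1$. The distance
between $a_j$ and $b_j$ exceeds $4r$. In Steps 2--4, fix one period and write
$(a,b,a',b')$ for $(a_j,b_j,a_{j+1},b_{j+1})$.

\newP{Step 2. The travel interval} Let $M$ be the Zakai matrix of this
interval. Split it as $M=M_s+M_l$, the contributions of short and long paths.
We claim that, with $\tP$-probability at least $\alpha^2/2$,
\begin{equation}\label{eq:travel}
\begin{gathered}
M_s(a,a')\ge\ell,\qquad M_s(b,b')\ge\ell\\
\|M_s\|\le R\ell,\qquad\|M_l\|\le e^{-n}\ell
\end{gathered}
\end{equation}

Row $x$ of $M_s$ depends only on the sensors in $\bB(x,r)$, and it has the
same law as on $\bZ^k$. The first two events are therefore independent, and
each has probability $\alpha$. Moreover, every row of $M_s$ is independent of
at least one of these two events.

By~\eqref{eq:rate}, \eqref{eq:level} and Markov's inequality, a given row sum
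of $M_s$ exceeds $R\ell$ with probability at most
\[
n^{k+1}\beta/\sqrt{R\ell}\le n^{2k+3}\alpha/\sqrt R
\]
There are $n^k$ rows. Thus the probability that the first two events hold
while the third fails is at most $\alpha^2/\sqrt n$.

Each row sum of $M_l$ has mean at most $e^{-4n}$. So the fourth event fails
with probability at most $n^ke^{-3n}/\ell\le n^ke^{-2n}\alpha^2$. This proves
the claim.

\newP{Step 3. The pinning interval} Shift time so that this interval is
$[0,1]$, and let $S$ be its Zakai matrix. Let $D^0$ be the path weight
computed from
\[
Z^{0,x}_t:=Z^x_t-\frac{ut}{\sqrt\kappa}\,1_{[x\in\{a',b'\}]}
\]
Then $D=D^0e^{u\vartheta}$, where $\vartheta$ is the time the path spends in
$\{a',b'\}$. Let $J=n^{k+1}$, and let $\varsigma_z$ be the hitting time of
$z$. Consider the event that the following hold for all $x\in\bS$ and
$z\in\{a',b'\}$:
\begin{enumerate}
\item[(i)] $\bE_{0,x}[D^0_{0,1}]\le J$ and
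$\bE_{0,x}[D^0_{0,1};\text{ long}]\le e^{-n}$;
\item[(ii)] $\bE_{0,x}[D^0_{0,\varsigma_z};\ \varsigma_z\le1]\le J$;
\item[(iii)] $\int_0^1\sum_\xi q(\xi)\,\bE_{t,z+\xi}[D^0_{t,1}]\ud t\le J$;
\item[(iv)] the constant path at $z$ satisfies
$e^{-\lambda}D^0_{s,t}\ge1/J$ for all $0\le s\le t\le1$.
\end{enumerate}

Under the law for which $Z^0$ is a B.M., this event has probability at least
$\frac12$. Indeed, Markov's inequality and a union bound handle (i)--(iii),
and (iv) only bounds the oscillation of two B.M.s by a quantity that tends to
infinity. The density of that law with respect to $\tP$ has second moment
$e^{2u^2/\kappa}$. By Cauchy-Schwarz, the event has $\tP$-probability at least
$\frac14e^{-2u^2/\kappa}$.

For $z\in\{a',b'\}$, let $S_z$ be the contribution to $S$ of the paths that
visit $z$ and stay in $\bB(z,r)$. On the event above, for all $x,x'$,
\begin{gather}
S_z(x,x')\le R\,S_z(z,x')\label{eq:in}\\
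\textstyle\sum_{x'}S_z(x,x')\le R\,S_z(x,z)\label{eq:out}\\
S_z(z,z)\ge e^u/R,\qquad\|S\|\le Re^u\label{eq:size}
\end{gather}

The bounds~\eqref{eq:size} follow from (iv) and (i). For the other two, let
$\Phi^z$ be the Zakai matrix restricted to paths that stay in $\bB(z,r)$.
Letting a path wait at $z$ and using (iv) gives, for every $t\in[0,1]$,
\[
\Phi^z_{t,1}(z,x')\le J\,S_z(z,x'),\qquad\Phi^z_{0,t}(x,z)\le J\,S_z(x,z)
\]
A path in $\bB(z,r)$ has $D=D^0$ before its first visit to $z$ and after its
last visit. Decomposing at the first visit and using (ii),
\begin{align*}
S_z(x,x')&\le\bE_{0,x}\big[D^0_{0,\varsigma_z}\Phi^z_{\varsigma_z,1}(z,x');\
\varsigma_z\le1\big]\\
&\le J^2S_z(z,x')
\end{align*}
Decomposing at the last jump out of $z$ and using (iii),
\begin{align*}
\sum_{x'\ne z}S_z(x,x')&\le\int_0^1\Phi^z_{0,t}(x,z)\sum_\xi q(\xi)\,
\bE_{t,z+\xi}[D^0_{t,1}]\ud t\\
&\le J^2S_z(x,z)
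\end{align*}
Since $1+J^2\le R$, this proves~\eqref{eq:in} and~\eqref{eq:out}.

Regard functions on $\bS^2$ as row vectors, and write
$v^\wedge(x,x'):=v(x,x')-v(x',x)$. On the same event, every antisymmetric $w$
satisfies
\begin{equation}\label{eq:pair}
\big\|w(S\otimes S)-\big(w(S_{a'}\otimes S_{b'})\big)^\wedge\big\|
\le2R^2e^u\|w\|
\end{equation}
To see this, sort the pairs of paths that make up $S\otimes S$.
\begin{itemize}
\item Pairs that meet. By the exchange of paths, their kernel is symmetric in
the two starting points, so they contribute zero.
\item Pairs counted by $S_{a'}\otimes S_{b'}$ or $S_{b'}\otimes S_{a'}$. These
do not meet. By antisymmetry of $w$, they contribute
$(w(S_{a'}\otimes S_{b'}))^\wedge$.
\item Other non-meeting pairs of short paths. Such a pair visits at most one
of the sites $a',b'$, and the two paths are never there together. The total
value of $\vartheta$ is thus at most $1$. By (i), the kernel has norm at most
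$J^2e^u$.
\item The remaining pairs, which contain a long path. By (i), the kernel has
norm at most $2Je^{2u-n}$.
\end{itemize}
The last two bounds add up to at most $2R^2e^u$, which proves~\eqref{eq:pair}.

\newP{Step 4. Absence of cancellation} Say that $w$ is \emph{aligned at
$(a,b)$ with mass $\sm>0$} if $w=v^\wedge+\delta$, where $v\ge0$ is supported
on $\bB(a,r)\times\bB(b,r)$ and
\[
v(a,b)=\sm,\qquad\|v\|\le3R^2\sm,\qquad\|\delta\|\le R^{-5}\sm
\]
Suppose that $w$ is so aligned and that the events of Steps 2 and 3 occur. We
show that $w(MS\otimes MS)$ is aligned at $(a',b')$ with mass
\begin{equation}\label{eq:growth}
\sm'\ge\frac{\ell^2e^{2u}}{2R^2}\,\sm
\end{equation}

First write $w_1:=w(M\otimes M)=v_1^\wedge+\delta_1$, where
$v_1:=v(M_s\otimes M_s)$. Then $v_1\ge0$ is supported on
$\bB(a,2r)\times\bB(b,2r)$, and $v_1(a',b')\ge\sm\ell^2$.
By~\eqref{eq:travel},
\[
\|M\|\le2R\ell,\qquad\|M\otimes M-M_s\otimes M_s\|\le4R\ell^2e^{-n}
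\]
Consequently,
\begin{align*}
\|\delta_1\|&\le(4R^{-3}+24R^3e^{-n})\,\sm\ell^2\le5R^{-3}\sm\ell^2\\
\|w_1\|&\le28R^4\sm\ell^2
\end{align*}

Next let $\Pi=S_{a'}\otimes S_{b'}$ and $v_2:=w_1\Pi$. The nonzero rows of
$S_{a'}$ are indexed by points of $\bB(a,2r)$, and this ball is disjoint from
$\bB(b,2r)$. So the negative part of $v_1^\wedge$ is annihilated by $\Pi$,
and
\[
v_2=v_1\Pi+\delta_1\Pi
\]
Let $\phi=S_{a'}(a',\cdot)\otimes S_{b'}(b',\cdot)$. Pointwise,
$v_1\Pi\ge\sm\ell^2\phi$. By~\eqref{eq:in}, also
$|\delta_1\Pi|\le R^2\|\delta_1\|\phi\le\frac12\sm\ell^2\phi$. Therefore
\[
\tfrac12\,v_1\Pi\le v_2\le\tfrac32\,v_1\Pi
\]
In particular $v_2\ge0$, and it is supported on $\bB(a',r)\times\bB(b',r)$.

Set $\sm'=v_2(a',b')$. Then~\eqref{eq:size} gives~\eqref{eq:growth}.
By~\eqref{eq:out}, $\|v_1\Pi\|\le R^2(v_1\Pi)(a',b')$, and hence
$\|v_2\|\le3R^2\sm'$. Finally, by~\eqref{eq:pair} and $e^u=R^{14}$,
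\begin{align*}
\|w_1(S\otimes S)-v_2^\wedge\|&\le56R^6e^u\sm\ell^2\\
&\le112R^8e^{-u}\sm'\le R^{-5}\sm'
\end{align*}
This proves the alignment.

\newP{Step 5. Conclusion} Let $\Omega_*$ be the event that the events of
Steps 2 and 3 occur in all $K$ periods. They depend on increments of $Z$ over
disjoint time intervals, so
\[
\tP(\Omega_*)\ge\big(\tfrac18\alpha^2e^{-2u^2/\kappa}\big)^K
\]
The function $w=(1_{a_0}\otimes1_{b_0})^\wedge$ is aligned at $(a_0,b_0)$ with
mass $1$. The value of $w(\Phi_{0,T}\otimes\Phi_{0,T})$ at $(a_K,b_K)$ is the
minor $\Xi$ of $\Phi_{0,T}$ with rows $a_0,b_0$ and columns $a_K,b_K$. On
$\Omega_*$, Step 4 and the bounds on $\|M\|$ and $\|S\|$ give
\[
\Xi\ge\frac12\Big(\frac{\ell^2e^{2u}}{2R^2}\Big)^K,\qquad
\Lambda_T^\nu\le(2R^2\ell e^u)^K
\]

The corresponding minor of $p$ is $\Xi/(d\Lambda_T^\nu)^2$, while that of
$p_0\otimes p_1$ is zero. All entries lie in $[0,1]$, so the two minors differ
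by at most $2\Delta_T$. Hence, on $\Omega_*$,
\[
\Lambda_T^\nu\Delta_T^2\ge\frac{\Xi^2}{4d^4(\Lambda_T^\nu)^3}
\ge\frac1{16d^4}\Big(\frac{\ell e^u}{32R^{10}}\Big)^K\ge\frac{\ell^K}{16d^4}
\]
Using~\eqref{eq:sandwich}, \eqref{eq:level}, $u=O(\log n)$ and
$\beta^{2K}\ge e^{-c_*T}$,
\begin{align*}
e^{-Tc_T^\nu}\ge\frac4d\,\tE(\Lambda_T^\nu\Delta_T^2)
&\ge\frac1{4d^5}\big(\tfrac18\ell\alpha^2e^{-2u^2/\kappa}\big)^K\\
&\ge e^{-c_*T-CK(\log n)^2}
\end{align*}
Since $K/T\le1/T+1/(\epsilon n)$, this is~\eqref{eq:upper}.

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

Brownian scaling gives $c_*(\lambda,\kappa)=\kappa\,c_*(\lambda/\kappa,1)$, so
take $\kappa=1$. For independent B.M.s $W^1,W^2,\ldots$, the O'Connell--Yor
partition function is
\[
O_j(t)=\int\exp\Big(\sum_{i=1}^j(W^i_{t_i}-W^i_{t_{i-1}})\Big)
\ud t_1\cdots\ud t_{j-1}
\]
where the integral is over $0=t_0<t_1<\cdots<t_j=t$. Janjigian~\cite{Jan}
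proved that, for all $s,t,\xi>0$,
\begin{multline*}
\lim_{N\to\infty}\frac1N\log\E\big(O_{\lfloor Ns\rfloor}(Nt)^\xi\big)\\
=\min_{z>0}\Big\{t\Big(\frac{\xi^2}2+\xi z\Big)
-s\log\frac{\Gamma(z+\xi)}{\Gamma(z)}\Big\}
\end{multline*}
Conditioning on the jump times shows that $\Psi_t(j)$ has the law of
$e^{-(\lambda+1/2)t}\lambda^jO_{j+1}(t)$. Put
\[
\varphi(z):=\log\frac{\Gamma(z+\frac12)}{\sqrt\lambda\,\Gamma(z)}
\]
With $\xi=\frac12$, the formula becomes
\begin{multline}\label{eq:oy}
\lim_{N\to\infty}\frac1N\log g(Nt,\lfloor Ns\rfloor-1)\\
=\min_{z>0}\Big\{-\frac t2\Big(\frac14+\lambda-z\Big)-s\varphi(z)\Big\}
\end{multline}

The digamma function is increasing and concave, so $\varphi$ is strictly
increasing and concave. It ranges from $-\infty$ to $\infty$. Therefore it has
a unique zero, which is the number $\theta$ in~\eqref{eq:main}. Let
$c:=\frac14+\lambda-\theta$.

For $j\ge1$, supermultiplicativity gives
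\[
g(Nt,Nj-1)\ge g(t,j)^{N-1}g(t,j-1)
\]
Taking $s=j$ and $z=\theta$ in~\eqref{eq:oy} yields $g(t,j)\le e^{-ct/2}$. The
same bound holds for $g(t,0)=e^{-(\lambda/2+1/8)t}$. By~\eqref{eq:rate},
$c_*\ge c$.

Conversely, take $t=1$ and $s=1/(2\varphi'(\theta))$. The expression
in~\eqref{eq:oy} is then convex in $z$ and stationary at $\theta$. Its minimum
is $-c/2$, and so $c_*\le c$.

It remains to show that $c>0$. This is clear if $\theta\le\frac14$. For
$z>\frac14$, let
\[
\rho(z):=\frac{\Gamma(z+\frac12)^2}{(z-\frac14)\,\Gamma(z)^2}
\]
Then
\[
\frac{\rho(z+1)}{\rho(z)}=\frac{z^3+\frac34z^2-\frac1{16}}{z^3+\frac34z^2}<1
\]
and $\rho(z)\to1$ as $z\to\infty$. Hence $\rho(\theta)>1$, which says that
$\lambda>\theta-\frac14$.

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

By scaling, take $\kappa=1$. Indices are modulo $d$. The unnormalized filter
$\sigma_t=\Phi_{0,t}^\tp\nu$ is strictly positive for $t>0$. Under $\tP$, the
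vector $u_i=\log\sigma_t(i)$ is a diffusion with generator
\[
\clL=\tfrac12\nabla^2+\sum_ib_i\partial_i,\qquad b_i=r_i-\lambda_i-\tfrac12
\]
where $r_i=\lambda_{i-1}e^{u_{i-1}-u_i}$.

The likelihood ratio is $\Lambda(u)=\sum_ie^{u_i}$, and $\clL\Lambda=0$. Under
$\sP^\nu$ the filter is therefore a diffusion on $E=\Re^d/\Re\ones$ with
generator $f\mapsto\Lambda^{-1}\clL(\Lambda f)$. This diffusion is elliptic,
has smooth coefficients, and does not explode. In particular, it has at most
one invariant probability law.

Define
\[
V=\sum_ir_i+\sum_i(\lambda_i-\lambda_{i+1})u_i
\]
Then $b_i+\partial_iV=b_{i+1}$ and
$\frac12\nabla^2V=\sum_ir_i=-\nabla\cdot b$. For smooth $\psi$, the formal
adjoint thus satisfies
\begin{align*}
e^V\clL^*(e^{-V}\psi)&=\tfrac12\nabla^2\psi-\sum_ib_{i+1}\partial_i\psi
+\frac\psi2\sum_i(b_{i+1}^2-b_i^2)\\
&=\tfrac12\nabla^2\psi-\sum_ib_{i+1}\partial_i\psi
\end{align*}
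This operator sends $e^{-u_i}$ to
$\lambda_ie^{-u_{i+1}}-\lambda_{i+1}e^{-u_i}$. After division by
$\lambda_i\lambda_{i+1}$, the sum over $i$ telescopes. Hence $\clL^*G=0$ for
\[
G:=e^{-V}\sum_i\frac{e^{-u_i}}{\lambda_i\lambda_{i+1}}
\]

The product $\Lambda G$ is invariant under translation along $\ones$. It is
integrable on $E$, because $\sum_ir_i\ge(\min_i\lambda_i)\,e^{\osc(u)/d}$. For
$f\in C_c^\infty(E)$,
\[
G\,\clL(\Lambda f)=\nabla\cdot\Big(\tfrac12G\nabla(\Lambda f)
-\tfrac12\Lambda f\,\nabla G+\Lambda fG\,b\Big)
\]
The vector field on the right is invariant along $\ones$ and has compact
support in $E$. Therefore
\[
\int_E\Lambda^{-1}\clL(\Lambda f)\ \Lambda G\ud u=0
\]

By Echeverr\'ia's criterion~\cite{Ech}, a probability measure is invariant for
a diffusion with a well-posed martingale problem if it annihilates the
generator on $C_c^\infty$. So the normalized measure $\Lambda G\ud u$ is
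invariant. Under $\pi_i=e^{u_i}/\Lambda$, Lebesgue measure on $E$ becomes a
multiple of $\prod_i\pi_i^{-1}\ud\pi_1\cdots\ud\pi_{d-1}$. Substitution gives
the stated density.

\end{document}
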